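\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bbm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\oP}{o_{\PP}}
\allowdisplaybreaks

\begin{document}

\title{The Age of Information in a Long Line of Non-Preemptive LCFS Queues
with Discarding: A $\sqrt{n\log n}$ Law and Its Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates cross $n$ identical nodes in series. Each node serves without
preemption and keeps only the newest waiting packet. We determine the
stationary age of information (AoI) $A_n$ and the throughput $\lambda_n$ as
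$n\to\infty$. The service times are i.i.d.\ and positive, with mean $m$,
variance $\sigma^2$, and a finite exponential moment. The source is fixed,
stationary and ergodic, with square-integrable interarrival times. Both service
and interarrival times are assumed to exceed twice the essential infimum of the
service time with positive probability. Then
\[
\frac{A_n-nm}{\sqrt{n\log n}}\to\sigma\sqrt{\frac{3\sqrt3}{2\pi}}
\ \ \text{in } L^1,
\qquad
\lambda_n\sim\frac1\sigma\sqrt{\frac{3\sqrt3}{8\pi}\,\frac{\log n}{n}} .
\]
The constants do not depend on the source, and they involve the service
distribution only through $\sigma$. It follows that discarding does not replace
rate control. For large $n$, a first-come first-served line fed with period
$\sigma\sqrt n$ has a smaller mean AoI than the discarding line fed by any one
such source.
\end{abstract}

\section{Introduction}\label{sec:intro}

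A sensor sends time-stamped packets to a monitor through a chain of relays. The
age of information (AoI) is the time since the generation of the newest packet
that the monitor has received. If a relay cannot interrupt a transmission, the
standard way to keep the AoI small is to store one waiting packet and let each
new arrival overwrite it. This is the non-preemptive last-come first-served
(LCFS) discipline with discarding.

For one server this discipline is well understood. The exponential case was
solved in \cite{Kaul12,Costa16}. Inoue, Masuyama, Takine, and Tanaka
\cite{Inoue19} expressed the AoI distribution through the distributions of the
delay and the peak AoI, and with this formula they solved the M/GI/1 and GI/M/1
cases. In both cases they showed that discarding gives the smallest mean AoI of
the three non-preemptive disciplines they compared.

Much less is known for many servers. Bedewy, Sun, and Shroff \cite{Bedewy19}
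proved that serving the freshest packet first is optimal among non-preemptive
work-conserving policies, but their comparison does not give the value of the
AoI. For a Poisson source of rate $\lambda_0$ and $n$ preemptive exponential
servers of mean $m$, Yates \cite{Yates18,Yates20} found the mean AoI
$nm+1/\lambda_0$. He pointed out in \cite{Yates18} that his method does not
cover replacement in the waiting room, where the state space grows exponentially
with $n$. Other tandem results concern the peak AoI of bufferless exponential
servers \cite{Sinha24}, or formulas and bounds derived from one queue with aged
input \cite{Miguelez25}. The formula of \cite{Inoue19} remains valid in a line,
but to our knowledge none of its three ingredients (throughput, delay, and peak
AoI) has been determined for a long discarding line.

This paper determines the asymptotics of all three, and of the AoI, for
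light-tailed service times under the mild conditions of
Assumption~\ref{as:main}. The AoI exceeds the total mean service time $nm$ by
about $0.909\,\sigma\sqrt{n\log n}$. This excess is larger than the fluctuation
of the sum of the service times, and it is asymptotically deterministic. To our
knowledge the result is new even for exponential servers and a Poisson source.

The following heuristic explains the answer. Regard the node index $k$ as time
and the departure epochs as particles. Far down the line the particles are
sparse, and they move like Brownian motions, each reflected off the one ahead.
At density $\lambda$ these reflections cost a waiting time $\sigma^2\lambda$ per
node. A discard needs \emph{three} packets at one node. The two gaps between
three packets form a planar Brownian motion in a wedge, and such a motion comes
close to the corner only at a logarithmically small rate. This suggests
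\[
\frac{\dd\lambda_k}{\dd k}\approx
-\frac{4\pi}{3\sqrt3}\,\frac{\sigma^2\lambda_k^3}{\log k},
\qquad
A_n-nm\approx\sigma^2\sum_{k\le n}\lambda_k .
\]

The link between loss lines and reacting particles has earlier sources.
Mom\v{c}ilovi\'c and Squillante \cite{MS11} analyzed the throughput of
bufferless lines, where two packets suffice for a loss. Critical input rates for
finite buffers are studied in \cite{CM10}, and we claim no priority for the
order of magnitude of $\lambda_n$. For independent random walks that react in
threes, a density of order $\sqrt{\log k/k}$ was predicted in
\cite{Krapivsky94,Lee94}; see also \cite{VG06}. Rigorous rate equations for
pairwise coalescence go back to \cite{BG80,BK00}. Our particles do not move
independently. Their one-sided interaction survives in the scaling limit,
changes the constant in the rate equation, and produces the whole leading term
of the excess AoI.

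Section~\ref{sec:model} states the results. Section~\ref{sec:fcfs} prepares
estimates for first-come first-served (FCFS) lines. Sections~\ref{sec:upper} and
\ref{sec:lower} give upper and lower bounds, which Section~\ref{sec:proof}
combines. Section~\ref{sec:conclusion} concludes. Several lemmas are proved in
the appendices.

\section{Model and Main Results}\label{sec:model}

\subsection{Statement of the results}

Nodes $1,2,\ldots$ are in series, each with one server and one waiting place. A
packet that finds the server busy takes the waiting place, and the previous
occupant is discarded. If an arrival coincides with a service completion, the
completion and the next service start are handled first. Let $H$ be a generic
service time, with mean $m$, variance $\sigma^2$, and essential infimum
$h_{\min}$. Let $G$ be a generic interarrival time of the source.

\begin{assumption}\label{as:main}
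\begin{itemize}
\item[(i)] Service times are i.i.d.\ over packets and nodes and independent of
the source. Also $H>0$ a.s., and $\E[e^{\theta H}]<\infty$ for some $\theta>0$.
\item[(ii)] $\PP(H>2h_{\min})>0$.
\item[(iii)] The source is a stationary ergodic simple point process of rate
$\lambda_0\in(0,\infty)$, with $\E[G^2]<\infty$ and $\PP(G>2h_{\min})>0$.
\end{itemize}
\end{assumption}

\begin{remark}
Both conditions involving $h_{\min}$ hold automatically if $h_{\min}=0$, as for
exponential, gamma, and phase-type distributions. Condition (ii) implies
$\sigma>0$. Without it, three packets alone cannot cause a discard beyond
node~1. The last condition in (iii) is used only to construct the stationary
regime.
\end{remark}

The line has a unique stationary regime (Lemma~\ref{lem:stat}). In that regime
let $\lambda_n$ be the output rate of node $n$, and let $A_n$ be the AoI at this
output. Let $D_n$ and $A_{\mathrm{peak},n}$ be the end-to-end delay and the peak
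AoI of a typical packet leaving node $n$. Put
\[
\kappa=\frac{2\pi}{3\sqrt3},\qquad
u_*=\frac1{\sqrt{4\kappa}}=\sqrt{\frac{3\sqrt3}{8\pi}} .
\]

\begin{theorem}\label{thm:main}
Fix a source and a service distribution satisfying Assumption~\ref{as:main}. As
$n\to\infty$,
\[
\lambda_n\sim\frac{u_*}{\sigma}\sqrt{\frac{\log n}{n}},
\qquad
\E\left|\frac{A_n-nm}{\sqrt{n\log n}}-2u_*\sigma\right|\to0 .
\]
In particular, $\E[A_n]=nm+(2u_*+o(1))\,\sigma\sqrt{n\log n}$.
\end{theorem}

\begin{corollary}\label{cor:peak}
Under the same assumptions, both $(D_n-nm)/\sqrt{n\log n}$ and
$(A_{\mathrm{peak},n}-nm)/\sqrt{n\log n}$ converge to $2u_*\sigma$ in
probability.
\end{corollary}

\begin{corollary}\label{cor:slow}
Suppose Assumption~\ref{as:main} (i) and (ii) hold. If $n$ nodes are fed
periodically with period $\sigma\sqrt n$, the mean AoI is $nm+O(\sqrt n)$. This
holds for the discarding discipline and for FCFS with unlimited buffers. Hence,
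for any fixed source satisfying (iii), the excess $\E[A_n]-nm$ of the discarding
line is larger by a factor of order at least $\sqrt{\log n}$.
\end{corollary}

From now on the time unit is chosen so that $\sigma=1$. We write
\[
L=\log n,\qquad \ell=\sqrt{n/L},\qquad w=L\ell=\sqrt{nL},\qquad d=L^2 .
\]
Constants $c,C>0$ do not depend on $n$ and may change from line to line. The
abbreviation w.h.p.\ means with probability tending to one.

\subsection{Trajectories and gaps}

When a waiting packet is replaced, we say that it \emph{merges} with its
replacement, and that the same services \emph{carry} both from then on.

\begin{lemma}\label{lem:stat}
The line has a unique stationary regime. Every node empties infinitely often in
both directions of time, and its output is ergodic with positive rate. Given the
input of a node and everything upstream, the following hold.
\begin{itemize}
\item[(i)] Fix an arrival. The durations of the service that carries it and of
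the later services are i.i.d.\ copies of $H$. They are independent of the start
of that service and of all earlier services.
\item[(ii)] The mean number of services longer than $x$ that start in a given
unit interval is at most $C\PP(H>x)$. A fixed arrival waits longer than $x$ for
the service that carries it with probability at most $Ce^{-cx}$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:stat}. Consider the first packet generated at
or after time $z$. Let $T_z(0)$ be its generation time, and let $T_z(k)$ be the
end of the service that carries it at node $k$. The \emph{trajectory} $T_z$ is
non-decreasing in $z$. The AoI behind node $n$ exceeds $x$ at time $t$ exactly
when $T_{t-x}(n)>t$. Thus $A_n$ has the law of $T_0(n)$, and
\begin{equation}\label{eq:X}
X_k:=T_0(k)-km=T_0(0)+\sum_{j\le k}(H_j-m)+V_k .
\end{equation}
Here the $H_j$ are i.i.d., and the accumulated waiting time $V_k\ge0$ is
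non-decreasing. Since $\E[T_0(0)]=\lambda_0\E[G^2]/2$, we have
$\E|X_k-V_k|=O(\sqrt k)$.

The departures from node $k$ are called the \emph{packets at hop $k$}. An epoch
$t$ at hop $k$ has \emph{position} $(t-km)/w$, and ``ahead'' means earlier. Let
$\PP_k$ and $\E_k$ refer to the Palm law of the packets at hop $k$. Their
\emph{gaps} $Y_i$ form a stationary sequence with mean $1/\lambda_k$. We write
$Y=(Y_1,Y_2)$ and $|Y|=Y_1+Y_2$. A gap keeps its identity from hop to hop until
its two packets merge, and then we say that it \emph{closes}. Comparing rates
gives
\begin{equation}\label{eq:close}
\lambda_k\PP_k(\text{a given gap closes by hop }k')=\lambda_k-\lambda_{k'} .
\end{equation}

Suppose two consecutive packets have gap $y$, the first waits $W$, and they do
not merge. If their service times are $H_0$ and $H_1$, then
\begin{equation}\label{eq:gap}
\text{the second waits }(W+H_0-y)^+,
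\quad\text{and the new gap is }H_1+(y-W-H_0)^+ .
\end{equation}
The same recursion holds under FCFS. By induction, FCFS gaps are non-decreasing
functions of the initial gaps. Similarly, consider a block of consecutive
packets in the discarding line. Until one of its gaps closes, its gaps are at
most those of an FCFS line that contains only this block and uses the same
service times.

To follow several packets from some hop on, let $\xi_{i,k}$ be the duration of
the service that carries the $i$th of them at the $k$th subsequent node. If this
service also carries the $(i-1)$st, let $\xi_{i,k}$ be an independent copy of
$H$ instead. By Lemma~\ref{lem:stat} (i), this array is i.i.d.\ and independent
of the earlier hops.

\section{FCFS Lines and Their Brownian Limit}\label{sec:fcfs}

\subsection{Passage times}

An FCFS line with i.i.d.\ service times $\xi_{i,k}$ obeys
\begin{equation}\label{eq:fcfs}
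t_i(k)=\max\{t_i(k-1),t_{i-1}(k)\}+\xi_{i,k}.
\end{equation}
This map is monotone and non-expansive in the maximum norm. For a non-empty set
$S$ of rows, let $\Pi_S(K)$ be the largest weight of a monotone corner-to-corner
path in the array $(\xi_{i,k})_{i\in S,\,k\le K}$. Then
$t_i(K)=\max_{j\le i}\{t_j(0)+\Pi_{[j,i]}(K)\}$.

Let $B_i$ be independent standard Brownian motions. For $S=\{i_1<\cdots<i_q\}$,
let $\Gamma_S(s,t)$ be the supremum of
$\sum_p\bigl(B_{i_p}(s_p)-B_{i_p}(s_{p-1})\bigr)$ over
$s=s_0\le\cdots\le s_q=t$. The \emph{Brownian line} is
\[
y_i(t)=\max_{1\le j\le i}\{y_j(0)+\Gamma_{[j,i]}(0,t)\}
=y_i(0)+B_i(t)+\Lambda_i(t).
\]
Here $\Lambda_i$ is the minimal non-decreasing push that keeps the gap
$Z_i=y_i-y_{i-1}$ non-negative. The \emph{equilibrium line of density $u$} has
an additional row $y_0(t)=B_0(t)+ut$ in front. Its initial gaps are i.i.d.\
exponential with rate $u$ and independent of the $B_i$. We denote its gaps by
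$Z^u_i$. We use four known facts.

\begin{itemize}
\item[(F1)] A random walk with steps $H-m$ can be coupled with a Brownian motion
so that their maximal distance up to time $n$ exceeds $C\log n+x$ with
probability at most $Ce^{-cx}$ \cite{KMT76}. Apply this to each of $O(L)$ rows,
as in \cite{GW91,BM05}. Then w.h.p.\
$|\Pi_S(K)-Km-\ell\,\Gamma_S(0,K/\ell^2)|\le L^4$ for all $S$ and all $K\le n$.

\item[(F2)] $\Gamma_{[1,q]}(0,1)$ has the law of the largest eigenvalue of a
$q\times q$ GUE matrix \cite{Bar01,GTW01}. Its mean is $(2+o(1))\sqrt q$. For
$\eta>0$ it is below $(2-\eta)\sqrt q$ with probability at most
$Ce^{-c_\eta q^2}$ \cite{LR10}.

\item[(F3)] In the equilibrium line each $y_i(\cdot)-y_i(0)$ is a standard
Brownian motion with drift $u$. For each $q$, the process $(Z^u_1,\ldots,Z^u_q)$
is a stationary ergodic Markov process \cite{HW87,OY01}.

\item[(F4)] If a Brownian line and an equilibrium line use the same
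$B_1,B_2,\ldots$, and $Z_i\ge Z_i^u$ for all $i\ge2$ at some time, then this
remains true afterwards. This follows row by row from the monotonicity of the
Skorokhod map.
\end{itemize}

\begin{lemma}\label{lem:shape}
\begin{itemize}
\item[(i)] For all $K,j\ge1$ and $s\ge C$,
\[
\PP\bigl(\Pi_{[1,j]}(K)-Km>s(\sqrt{Kj}+j)\bigr)\le e^{-csj}.
\]
\item[(ii)] Take $O(N)$ rows and $0\le s\le t\le CN$. As $N\to\infty$,
\[
\Gamma_S(s,t)\ge2\sqrt{|S|(t-s)}-\oP(N)
\]
uniformly over $s$, $t$, and all non-empty sets $S$. The matching upper bound
holds uniformly over intervals $S$.
\item[(iii)] Take $O(L)$ rows and $K\le n$. Then
$\Pi_S(K)-Km\ge2\sqrt{K|S|}-\oP(w)$ uniformly over $K$ and all non-empty sets
$S$. The matching upper bound holds uniformly over intervals $S$.
\end{itemize}
\end{lemma}

The next lemma says that a nearly flat configuration relaxes to equilibrium. It
uses the path-crossing comparison of last-passage percolation; see \cite{CP15}.
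Both lemmas are proved in Appendix~\ref{app:lpp}.

\begin{lemma}\label{lem:relax}
Fix $u,v,\tau>0$ with $v\ne u$, and let $e\le\tau(v-u)^2/(10u)$. Suppose a
Brownian line with $O(N)$ particles satisfies $|y_i(0)-i/u|\le eN$ after a
common translation. Couple it with the equilibrium line of density $v$ through
the $B_i$. The following hold w.h.p.\ as $N\to\infty$, uniformly over the
initial state.
\begin{itemize}
\item[(i)] If $v>u$, then $Z_i(t)\ge Z_i^v(t)$ for all $i\ge2$ and
$t\ge\tau N$.
\item[(ii)] If $v<u$, $u^2\tau<1$, and there are $N$ particles, then
$Z_i(\tau N)\le Z_i^v(\tau N)$ for $i=N-1,N$.
\end{itemize}
\end{lemma}

\subsection{Triple encounters}

On the quadrant without the origin, define
\[
Q(y)=y_1^2+y_1y_2+y_2^2,\qquad
f(y)=\tfrac12\log Q(y)-\tfrac1{\sqrt3}\arg(y_1+e^{\mathrm{i}\pi/3}y_2),
\qquad R=e^f .
\]
This is the logarithmic harmonic function of Varadhan and Williams \cite{VW85}
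for our wedge. The function $R$ is homogeneous of degree one, and
$|y|/3\le R\le|y|$. Two adjacent gaps have interior generator
$\mathcal A=\partial_{11}-\partial_{12}+\partial_{22}$. Differentiation gives
\begin{equation}\label{eq:f}
\nabla f=\frac{(y_1+y_2,\;y_2)}{Q},\qquad \mathcal Af=0,\qquad
(\partial_1f)^2-\partial_1f\,\partial_2f+(\partial_2f)^2=\frac1Q .
\end{equation}
Thus $\nabla f$ is orthogonal to both reflection directions, which are
$\mathbf v_1=(1,-1)$ on $\{y_1=0\}$ and $\mathbf v_2=(0,1)$ on $\{y_2=0\}$. Put
\[
\psi(s)=(e^s-1-s)\one_{\{s<0\}},\qquad
g=\frac{\psi''(f)}{Q}=\frac RQ\,\one_{\{R<1\}} .
\]
The function $\psi$ is convex, non-increasing, and 1-Lipschitz. By \eqref{eq:f},
$g$ is non-increasing in each coordinate. Polar coordinates for
$y_1+e^{\mathrm{i}\pi/3}y_2$ give
\begin{equation}\label{eq:kappa}
\int g(y)\,\dd y=\frac2{\sqrt3}\cdot\frac\pi3=\kappa .
\end{equation}

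\begin{lemma}\label{lem:cross}
Fix $u,\delta>0$ and $\varepsilon\in(0,1/20)$. Let
\[
r_-=n^{-1/2+4\varepsilon},\qquad r_+=n^{-\varepsilon},\qquad
\kappa_\varepsilon=\frac{\kappa}{1/2-6\varepsilon}.
\]
Consider $O(L)$ particles of the equilibrium line of density $u$, and put
$R_i=R(Z^u_i,Z^u_{i+1})$.
\begin{itemize}
\item[(i)] W.h.p.\ any three consecutive gaps sum to more than $4r_+$ at all
times $t\le CL$.
\item[(ii)] Let $N_i$ count the downcrossings of $[r_-,r_+]$ by $R_i$ in a given
time interval of length $\delta L$. For any deterministic set $I$ of indices
$i\ge2$,
\[
\sum_{i\in I}N_i\le\kappa_\varepsilon u^2\delta|I|+\oP(L).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use a time grid of mesh $r_+^2$. By (F3), w.h.p.\ no particle moves more
than $Lr_+$ within one mesh interval. At a grid time, three given gaps sum to at
most $3Lr_+$ with probability $O(L^3r_+^3)$. The union bound is
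$O(L^5r_+)=o(1)$.

(ii) By stationarity we may take the interval $[0,\delta L]$. Fix
$\gamma\in(0,1)$ and let $\phi_i=\psi(\log(R_i/\gamma))$. Call $i$ \emph{active}
from the first time that $R_i\ge r_+$ until the next time that $R_i\le r_-$,
then again from the next time that $R_i\ge r_+$, and so on. A completed active
period ends with $\phi_i\ge(1/2-4\varepsilon)L-C$. Each active period after the
first begins with $\phi_i\le\varepsilon L$.

Apply It\^o's formula on the active periods. The terms with $\Lambda_i$ and
$\Lambda_{i+1}$ vanish by \eqref{eq:f}. For large $n$ we obtain
\[
(\tfrac12-6\varepsilon)L\,N_i\le\phi_i(0)+M_i
+\int_0^{\delta L}g_\gamma\,\dd t+\int_0^{\delta L}h_\gamma\,\dd\Lambda_{i-1}.
\]
The non-negative functions $g_\gamma(y)=\gamma^{-2}g(y/\gamma)$ and
$h_\gamma=(1-R/\gamma)^+\partial_1f$ are evaluated at $(Z^u_i,Z^u_{i+1})$. The
term $M_i$ is a stochastic integral against $B_{i-1},B_i,B_{i+1}$, and
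\[
\E[M_i^2]\le2\delta Lu^2\int_{\{r_-\le R\le\gamma\}}\frac{\dd y}{Q}=O(L^2).
\]
Since $M_i$ and $M_j$ are orthogonal for $|i-j|\ge3$, we get
$\sum_IM_i=\oP(L^2)$. Also $\E[\phi_i(0)]\le C$.

By (F3), the law of $(Z^u_{i-1},Z^u_i,Z^u_{i+1},\Lambda_{i-1})$ does not depend
on $i$, and
$\Lambda_{i-1}(t)=\lim_{x\downarrow0}x^{-1}\int_0^t\one_{\{Z^u_{i-1}\le x\}}\dd s$.
Fatou's lemma and the product form give
\[
\E\int_0^1h_\gamma\,\dd\Lambda_{i-1}\le u^3\int h_\gamma\,\dd y=O(\gamma).
\]
By \eqref{eq:kappa}, $\E[g_\gamma]\le\kappa u^2$. The ergodic theorem now shows
that the sum of the two integrals, divided by $\delta L$, converges in mean to a
constant at most $\kappa u^2+O(\gamma)$. The convergence is uniform in $i$. Sum
over $I$ and let $\gamma\to0$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{A drift inequality}

Three isolated FCFS packets with gaps $y$ and service times $H_0,H_1,H_2$ leave
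a node with gaps
\begin{equation}\label{eq:step}
\mathcal S(y)=y+(H_1-H_0,\,H_2-H_1)+\omega_1\mathbf v_1+\omega_2\mathbf v_2,
\end{equation}
where $\omega_1=(H_0-y_1)^+$ and $\omega_2=(\omega_1+H_1-y_2)^+$.

Fix $\eta\in(0,1)$. Choose a bounded continuous function $\hat g\ge0$ that is
non-increasing in each coordinate and satisfies
\[
\int\hat g\ge(1-\eta)\kappa,\qquad
\hat g\le(1-\eta')\,g\,\one_{\{R\le1-\eta'\}}\quad\text{for some }\eta'>0 .
\]
Write $\hat g_\rho(y)=\rho^{-2}\hat g(y/\rho)$.

\begin{lemma}\label{lem:drift}
There are a constant $r_0$ and a function $F\ge0$, non-decreasing in $y_1$ and
with $F(y)=\log(1+|y|)+O(1)$, such that $\varphi_\rho=\psi(F-\log\rho)$
satisfies
\[
\E[\varphi_\rho(\mathcal S(y))]\ge\varphi_\rho(y)+\hat g_\rho(y)
-C\one_{\{|y|<r_0\}}\qquad\text{for all }y\text{ and }\rho\ge1 .
\]
\end{lemma}

The proof, in Appendix~\ref{app:drift}, perturbs $f$ in the usual manner of the
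Lyapunov function method \cite{MPW17}. Note that $0\le\varphi_\rho\le\log\rho$.

\begin{lemma}\label{lem:master}
For large $n$, $1\le\rho\le\sqrt n$, and $k_1<k_2\le n$,
\[
\sum_{k_1\le k<k_2}\lambda_k\E_k[\hat g_\rho(Y)]
\le\lambda_{k_2}\E_{k_2}[\varphi_\rho(Y)]
+\Bigl(\frac L2+C\log L\Bigr)(\lambda_{k_1}-\lambda_{k_2+C})
+\frac{\lambda_{k_1}}n .
\]
\end{lemma}

\begin{proof}
Consider arrivals $i-1,i,i+1$ at node $k+1$, with gaps $Y_i,Y_{i+1}$, and let
$W_{i-1}$ be the wait of the first. Put $\hat Y_i=((Y_i-W_{i-1})^+,Y_{i+1})$.
Let $Y_i'=\mathcal S(\hat Y_i)$, computed with the service that carries $i-1$
and the next two services. Lemmas~\ref{lem:stat} and \ref{lem:drift}, with
monotonicity in $y_1$, give
\begin{equation}\label{eq:m1}
\E_k[\varphi_\rho(Y_1')]\ge\E_k[\varphi_\rho(Y)+\hat g_\rho(Y)]
-C\PP_k(|\hat Y_1|<r_0).
\end{equation}

If neither gap closes, the sum of the two new gaps is at most
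$|\hat Y_i|+H_1+H_2-H_0$. By Assumption~\ref{as:main} (ii),
$\PP(H_0>H_1+H_2+c)>0$ for some $c>0$. Suppose $|\hat Y_i|<r_0$ and this event
occurs at $\lceil r_0/c\rceil$ successive nodes. Then one of the gaps must
close. By \eqref{eq:close},
\begin{equation}\label{eq:m2}
\lambda_k\PP_k(|\hat Y_1|<r_0)\le C(\lambda_k-\lambda_{k+C}).
\end{equation}

Next take one service, carrying the arrivals $i,\ldots,j$. Let $y$ be the pair
of output gaps on its two sides. If $i=j$, then $y=Y_i'$. Suppose $j>i$, and
that this service and the next last at most $d$. Then $y_1$ is the first
coordinate of $Y_i'$, and $y_2\le Y_{j+1}+d\le|Y_j'|+3d$. Therefore
\[
\varphi_\rho(y)\ge\min\{\varphi_\rho(Y_i'),\varphi_\rho(Y_j')\}-C\log L .
\]
In both cases
\[
\sum_{p=i}^j\varphi_\rho(Y_p')\le\varphi_\rho(y)+(j-i)(L/2+C\log L).
\]
If one of the two services is longer than $d$, this holds with an additional
term $L$. Taking rates per unit time, we get
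\[
\lambda_k\E_k[\varphi_\rho(Y_1')]\le\lambda_{k+1}\E_{k+1}[\varphi_\rho(Y)]
+(L/2+C\log L)(\lambda_k-\lambda_{k+1})+2L\lambda_k\PP(H>d).
\]
Combine this with \eqref{eq:m1} and \eqref{eq:m2}, and sum over $k$.
\end{proof}

\subsection{The throughput}

\begin{proposition}\label{prop:upper}
We have $\limsup_n\ell\lambda_n\le u_*$. Moreover,
\begin{equation}\label{eq:small}
\frac1n\sum_{n/2\le k<n}\lambda_k\PP_k(|Y|\le x)\le\frac{Cx^2}{\ell^3},
\qquad x\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
The function $\hat g$ is bounded below near the origin. Lemma~\ref{lem:master}
with $\rho=Cx$ therefore gives
\[
\sum_{n/2\le k<n}\lambda_k\PP_k(|Y|\le x)\le Cx^2L\lambda_{\lceil n/2\rceil},
\qquad1\le x\le c\sqrt n .
\]
Put $a_n=\ell\lambda_n$ and take $x=4(1+\lambda_0)/\lambda_n$. If $x>c\sqrt n$,
then $a_n\le C$. Otherwise each probability in the sum is at least $1/2$ by
Markov's inequality, so $a_n^3\le Ca_{\lceil n/2\rceil}$. Hence $(a_n)$ is
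bounded. This proves \eqref{eq:small}, which is trivial for $x>c\sqrt n$.

Suppose $a=\limsup a_n>0$, and restrict $n$ to a subsequence on which
$a_n\to a$. Fix small $\delta,\gamma>0$, and let $\rho=\gamma\ell$ and
$k_1=\lceil(1-\delta)n\rceil$. By \eqref{eq:small} there is
$k_2\in[(1-2\delta^2)n,(1-\delta^2)n]$ with
$\ell\lambda_{k_2}\PP_{k_2}(|Y|\le\ell/L)\to0$. Since
$\varphi_\rho(y)\le\log L+C$ for $|y|>\ell/L$, we have
$\ell\lambda_{k_2}\E_{k_2}[\varphi_\rho]=o(L)$. Multiply the inequality of
Lemma~\ref{lem:master} by $2\ell/L$. This gives
\begin{equation}\label{eq:U}
\limsup_n\frac2n\sum_{k_1\le k<k_2}\ell\lambda_k\E_k[\hat g_\gamma(Y/\ell)]
\le a\bigl((1-\delta)^{-1/2}-1\bigr).
\end{equation}

To bound the left side from below, choose $k$ uniformly in
$[k_1,(1-3\delta^2)n]$ and sample $(Y_i/\ell)_{i\in\mathbb Z}$ from $\PP_k$.
These laws are tight. Let $\nu$ be a subsequential limit. It is shift invariant.
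By Fatou's lemma, the ergodic average $\bar Y$ of its coordinates satisfies
$\E_\nu[\bar Y]\le1/a$.

Fix $N$, and put $\tau=\eta^2/2$ and $K=\lfloor\tau N\ell^2\rfloor$. Run $N$
consecutive packets at hop $k$ through $K$ FCFS nodes in isolation, and let
$\tilde Y$ be the last two gaps at the end. The comparison after \eqref{eq:gap},
the monotonicity of $\hat g$, and \eqref{eq:close} give
\[
\lambda_{k+K}\E_{k+K}[\hat g_\gamma(Y/\ell)]\ge
\lambda_k\E_k[\hat g_\gamma(\tilde Y/\ell)]
-N\|\hat g_\gamma\|_\infty(\lambda_k-\lambda_{k+K}).
\]
The last terms contribute $O(K/n)=o(1)$ to \eqref{eq:U}. By Donsker's theorem,
the left side of \eqref{eq:U} is thus at least
\[
2(\delta-3\delta^2)\,a\,\E\bigl[\hat g_\gamma(Z_{N-1}(\tau N),Z_N(\tau N))\bigr],
\]
where the Brownian line has $N$ particles and its initial gaps are drawn from
$\nu$.

Adding $\eta$ to every initial gap can only lower this expectation. After this
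change, the ergodic theorem shows that the initial state is a.s.\ within $o(N)$
of the flat state of density $U=1/(\bar Y+\eta)$. Also $U^2\tau\le1/2$. Apply
Lemma~\ref{lem:relax} (ii) conditionally on the initial gaps, and let
$v\uparrow U$. The lower limit of the expectation as $N\to\infty$ is at least
\[
\E_\nu\int\hat g_\gamma(z)\,U^2e^{-U|z|}\,\dd z .
\]
As $\gamma\to0$ this tends to $\E_\nu[U^2]\int\hat g$. By Jensen's inequality,
that limit is at least $(1/a+\eta)^{-2}(1-\eta)\kappa$. Letting $\eta\to0$, we
obtain
\[
2(\delta-3\delta^2)\kappa a^3\le a\bigl((1-\delta)^{-1/2}-1\bigr).
\]
Now $\delta\to0$ gives $4\kappa a^2\le1$.
\end{proof}

\subsection{The order of the accumulated wait}

Let $n'=n+K$. List the packets at hop $n$ in order of decreasing epoch, starting
with $T_0(n)$. Let $z_j$ be the distance from $T_0(n)$ to the $j$th one, so that
$z_1=0$. Let $\Pi_j$ be the passage time through the next $K$ nodes for the rows
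of the first $j$ listed packets. Then
\begin{equation}\label{eq:path}
X_{n'}-X_n\le\sup_{j\ge1}\{\Pi_j-Km-z_j\}.
\end{equation}
Indeed, a packet that finds a node empty leaves at its arrival time plus its
$\xi$. Any other packet leaves no later than its predecessor's departure plus
its $\xi$. Trace these relations backwards. The path is finite because every
node empties.

By Lemma~\ref{lem:shape} (i), there is $\Xi\ge1$ with
$\Pi_j-Km\le\Xi(\sqrt{Kj}+j)$ for all $j$. It has a uniformly exponential tail
and is independent of the first $n$ hops. Let $M$ be the supremum of
\[
\frac{\ell}{|I|}\,\#\{\text{packets at hop $n$ in }I\}
\]
over time intervals $I\ni nm$ with $|I|\ge w$. By this definition,
\begin{equation}\label{eq:z}
z_j\ge j\ell/M-|X_n|-w .
\end{equation}

\begin{lemma}\label{lem:UI}
Fix $\delta\in(0,1/20)$. There is an increasing sequence of hops, with
consecutive terms $n<n'$ satisfying $n'/n\in[1+\delta,1+3\delta]$, along which
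$M$ is tight and
\[
(X_{n'}-X_n-\delta^2|X_n|)^+/w
\]
is uniformly integrable. Consequently $\E[V_n]=O(w)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:small} over dyadic $x$ shows that the average of
$\lambda_k\E_k[(1+|Y|)^{-1}]$ over $k\in[n/2,n)$ is $O(\ell^{-2})$. We can
therefore choose the sequence so that each of its terms satisfies
\[
\lambda_n\PP_n(|Y|\le x)\le Cx/\ell^2,\qquad x\ge1 .
\]

Suppose an interval $I$ with $|I|\ge w$ contains more than $s|I|/\ell$ packets,
where $1\le s\le\ell$. Then at least $s|I|/(4\ell)$ of them have two adjacent
gaps with sum at most $4\ell/s$. Such packets have rate at most $C/(s\ell)$. The
maximal ergodic inequality gives
\[
\PP(M>s)\le C/s^2,\qquad1\le s\le\ell .
\]

Insert $z_j\ge\delta^2z_j$ and \eqref{eq:z} into \eqref{eq:path}. On the event
$\{\Xi M\le\delta^2\ell/2\}$ we obtain
\[
X_{n'}-X_n\le\delta^2(|X_n|+w)+\frac{\Xi^2\min(M,\ell)}{2\delta^2}\,w .
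\]
The variables $\Xi^2\min(M,\ell)$ have bounded moments of order $3/2$. The
complementary event has probability $O(\ell^{-2})$. By Lemma~\ref{lem:stat}
(ii), $\|X_{n'}-X_n\|_4\le Cn$. By H\"older's inequality, that event contributes
$O(n\ell^{-3/2})=o(w)$ to the mean. This proves uniform integrability.

By \eqref{eq:X}, it follows that $\E[V_{n'}]\le(1+\delta^2)\E[V_n]+Cw$. Since
$1+\delta^2<\sqrt{1+\delta}$, the ratio $\E[V_n]/w$ is bounded along the
sequence. The monotonicity of $V$ extends this to all $n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We will mark $O(L)$ packets and show that enough marks survive. Monotone
couplings with second-class particles \cite{Liggett99} are not available for
general service times. The constructions below are approximate versions of them.
Throughout, $\varepsilon\in(0,1/20)$ is fixed.

\subsection{Pruned lines}

\begin{definition}
A \emph{pruned line} consists of $O(L)$ ordered particles and runs for at most
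$n$ hops. Before each hop, on the basis of the past, particles may be deleted,
and they may be shifted to earlier epochs without changing their order. The
shifts total at most $n^{3\varepsilon}$ over all particles and hops. The
remaining particles then move by \eqref{eq:fcfs}, with i.i.d.\ service times
independent of the past. A deletion is \emph{crowded} if, at that moment, the
deleted particle and two others lie in an interval of length
$n^{3\varepsilon}$.
\end{definition}

A configuration is \emph{$(u,e)$-flat on $[\alpha,\beta]$} if it has
$\lfloor u(\beta-\alpha)L\rfloor$ particles, and the position of the $i$th is
within $e$ of its \emph{nominal position} $p_i=\alpha+i/(uL)$. For a pruned
line, time $t$ means $tn+o(n)$ hops after its start.

\begin{lemma}\label{lem:pos}
Let a pruned line start $(u,e)$-flat. Up to errors $\oP(1)$ that are uniform in
$i$ and $t$, the position of a surviving particle $i$ at time $t$ lies in
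$[p_i-e,\;p_i+ut+e]$. It is at least $p_i+ut-e-q/(uL)$ if the particles
$i-\lceil u^2tL\rceil-q,\ldots,i$ exist and at most $q$ of them have been
deleted.
\end{lemma}

\begin{proof}
Omitting all deletions and shifts makes every particle later.
Lemma~\ref{lem:shape} (iii) then gives the upper bound, because
$\max_{z\ge0}(2\sqrt{tz}-z/u)=ut$. For the lower bounds, apply the same lemma to
$S=\{i\}$ and to the set of survivors in the stated range. That set is random,
but the lemma holds for all sets at once. The shifts cost $o(w)$.
\end{proof}

\begin{lemma}\label{lem:del}
Let a pruned line start $(u,e)$-flat on $[\alpha,\beta]$. Fix $t\ge0$,
$\delta>0$, and an interval $J$ whose right end is at least $\alpha+2ut$. Assume
one of the following.
\begin{itemize}
\item[(a)] $v>u$, $t\ge\tau>0$, and $e\le\tau(v-u)^2/(10u)$.
\item[(b)] The initial gaps, divided by $\ell$, dominate i.i.d.\ exponential
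variables of rate $v$ that are independent of the later service times.
\end{itemize}
Then the number of crowded deletions during $[t,t+\delta]$ at positions in $J$
is at most
\[
\kappa_\varepsilon v^2u\,\delta\,(|J|+2e+2u\delta)\,L+\oP(L).
\]
\end{lemma}

\begin{proof}
Let $N=O(L)$ be the initial number of particles. Keep each deleted particle as a
\emph{ghost}, and call the others \emph{live}. Before each hop, carry out the
shifts and deletions and keep all $N$ particles sorted. Then, as long as some
ghost immediately precedes a live particle by at most $Nd$, move that ghost to
the epoch of the live particle and place it behind. Finally apply
\eqref{eq:fcfs} to all $N$ particles. Live particles use their own service times
and ghosts use new ones.

W.h.p.\ all these service times are at most $d$. A ghost then leaves each node
within $Nd$ of its arrival, so it never delays a live particle. Hence the live
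particles follow the pruned line exactly.

Each ghost is moved past each live particle at most once. All modifications
together thus amount to at most $n^{3\varepsilon}+N^3d$. The service times,
indexed by rank and hop, are i.i.d. By non-expansiveness, the sorted epochs stay
within $2n^{3\varepsilon}$ of an unmodified FCFS line. By (F1), after $k$ hops
they are within $3n^{3\varepsilon}$ of $km+\ell y_i(k/\ell^2)$ for a Brownian
line $y$. From time $tL$ on, w.h.p.\ the gaps of $y$ dominate those of an
equilibrium line of density $v$. This follows from Lemma~\ref{lem:relax} (i) in
case (a) and from (F4) in case (b).

Apply Lemma~\ref{lem:cross} to this equilibrium line. By part (i), the three
particles in a crowded deletion have consecutive ranks $i-1,i,i+1$. At that
moment $R_i\le7n^{3\varepsilon}/\ell\le r_-$. Afterwards one of the three is a
ghost. While $R_i\le r_+$, part (i) shows that the two neighboring gaps of $y$
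exceed $r_+$. No modification can bridge them, because
$\ell r_+\gg n^{3\varepsilon}$. The same three particles therefore keep these
ranks, and no further crowded deletion can occur there. Moreover, w.h.p.\ all
$R_i$ exceed $r_+$ at the start of the time interval. Thus the number of crowded
deletions at these ranks is at most the number $N_i$ of downcrossings.

It remains to count the ranks that can visit $J=[x_1,x_2]$. Apply
Lemma~\ref{lem:pos} with $q=0$ to the unmodified line. Up to $\oP(1)$, such a
rank satisfies $p_i\ge x_1-u(t+\delta)-e$. It also satisfies either
$p_i\le x_2-ut+e$, or $p_i\le\alpha+u(t+\delta)\le x_2-ut+u\delta$. So w.h.p.\
these ranks lie in a deterministic set of size
$u(|J|+2e+2u\delta+o(1))L$. Lemma~\ref{lem:cross} (ii) completes the proof.
\end{proof}

\subsection{Marked packets}

\begin{proposition}\label{prop:lower}
Let $\zeta>0$ and $0<x\le1$. W.h.p.\ at least $(u_*x-\zeta)L$ packets at hop $n$
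have positions in $[0,x]$, and $X_n/w\ge2u_*-\zeta$.
\end{proposition}

\begin{proof}
Fix $u_0>1$ and $\kappa'>\kappa$. Let
\[
u(t)=(u_0^{-2}+4\kappa't)^{-1/2},\qquad\text{so that}\quad u'=-2\kappa'u^3 .
\]
Choose $\varepsilon,\eta,\tau>0$ so small that
\begin{equation}\label{eq:par}
\kappa_\varepsilon(1+\eta)^4u(s)^3\le2\kappa'u(t)^3
\qquad\text{for }0\le s\le t\le\min(s+2\tau,1),
\end{equation}
with $1/\tau$ an integer. Put $k_0=\lceil n^{1-\varepsilon}\rceil$,
$\alpha_0=-3u_0-2$, and $\beta=u_0+2$.

\smallskip\noindent\emph{Step 1: placing the marks.}
By \eqref{eq:gap}, a source gap of length $G$ has length at most $G+G'$ at hop
$k_0$. Here $G'$ is one service time plus the largest increment of a centered
random walk of $k_0$ steps with exponential tails. Let $r=n^{1/2-\varepsilon/4}$.
A given epoch lies in a gap longer than $r$ at hop $k_0$ with probability at most
\[
\lambda_0\E\bigl[(G+G')\one_{\{G+G'>r\}}\bigr]\le C/r .
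\]
Take a grid of mesh $r$. Since $w/r^2\to0$, w.h.p.\ no such gap meets the
positions $[\alpha_0,\beta+1]$.

At hop $k_0$, mark the first packet after position $\alpha_0$. Let $E_i$ be new
independent exponential variables of rate $u_0$. Repeatedly mark the first
packet at least $\ell E_i$ after the previous mark, until there are
$N=\lfloor u_0(\beta-\alpha_0)L\rfloor$ marks. For every fixed $e_0>0$, w.h.p.\
the marks are $(u_0,e_0)$-flat on $[\alpha_0,\beta]$. They satisfy condition (b)
of Lemma~\ref{lem:del} with $v=u_0$.

\smallskip\noindent\emph{Step 2: the marks form a pruned line.}
A \emph{cluster} is a maximal run of packets with gaps at most $2d$. Before each
hop, move the marks in each cluster ahead, one place at a time, until they
occupy its first packets. Then delete all but the first two marks of the
cluster, starting with the last. These deletions are crowded. During the hop,
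each mark follows the service that carries its packet.

By Lemma~\ref{lem:stat} (ii), w.h.p.\ no service longer than $d$ at a node
$k\le n$ meets the time interval $[-n^2,n^2]$. The first packet of a cluster
then finds the node empty. The service carrying the second starts as soon as
that packet has arrived and the first has left. So the marks move by
\eqref{eq:fcfs} and remain on distinct packets.

To bound the shifts, put $z=-n^{1/2+\varepsilon}$. By \eqref{eq:X},
Lemma~\ref{lem:UI}, and stationarity, w.h.p.\ $|T_z(k)-km-z|\le|z|/2$ for all
$k\le n$. By Proposition~\ref{prop:upper} and Markov's inequality, w.h.p.\ at
most $n^{2\varepsilon}$ gaps at hop $k_0$ lie between $T_z$ and the last mark. A
mark crosses each gap at most once, at a cost of at most $2d$. So until some
mark reaches $T_z$, the shifts total at most
$2dNn^{2\varepsilon}\le n^{3\varepsilon}$. Until then, w.h.p.\ every mark at hop
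$k$ is later than $km-L\sqrt n$. Hence no mark reaches $T_z$.

The marks therefore coincide w.h.p.\ with a pruned line. To define that line on
the exceptional event as well, stop modifying it at the first failure and
continue with new service times. All of this remains true when we make the
additional deletions of Step~3.

\smallskip\noindent\emph{Step 3: keeping the marks flat.}
Let $\delta$ divide $\tau$. For $0\le j\le1/\delta$ put
\[
t_j=j\delta,\qquad u_j=u(t_j),\qquad \alpha_j=\alpha_0+3u_0t_j,
\]
\[
b_j=8e_j/\eta,\qquad e_{j+1}=e_j+C_0b_j\delta .
\]
The constant $C_0$, and the constants $C$ below, depend only on $u_0$ and
$\kappa'$. Since $e_j\le e_0\exp(8C_0/\eta)$, we can make all $e_j$ and $b_j$ as
small as we wish by the choice of $e_0$, uniformly in $\delta$. We then take
$\delta\le e_0/u_0$. We claim that, with additional deletions at the times
$t_j$, w.h.p.\ the marks at time $t_j$ are $(u_j,e_j)$-flat on
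$[\alpha_j,\beta]$ for every $j$.

Assume this up to $j$. Consider the marks whose nominal positions lie in a fixed
subinterval of $[\alpha_j,\beta]$ of length $b\ge b_j$. By Lemma~\ref{lem:pos},
during $[t_j,t_{j+1}]$ they stay in an interval $J$ of length
$b+2e_j+u_0\delta+o(1)$. Apply Lemma~\ref{lem:del} to the line restarted at time
$s=(t_j-\tau)^+$. Use case (a) with $v=(1+\eta)u(s)$ if $t_j\ge\tau$, and case
(b) otherwise. The condition on $J$ holds because $\alpha_j$ advances at speed
$3u_0$. Since $4e_j+3u_0\delta<\eta b$, the number of these marks lost in this
step is at most
\begin{equation}\label{eq:quota}
\kappa_\varepsilon(1+\eta)^3u(s)^3\,\delta bL+\oP(L)
\le\frac{u_j-u_{j+1}}{1+\eta}\,bL+\oP(L),
\end{equation}
where we used \eqref{eq:par}.

Put $p_i'=p_i+u_j\delta$. If $p_i'>\alpha_{j+1}$, then $i>2u_j^2\delta L$. Apply
\eqref{eq:quota} to a fixed partition into intervals with lengths in
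$[b_j,2b_j]$. It shows that at most $q=Cb_j\delta L$ of the $2u_j^2\delta L$
marks preceding $i$ are lost. As $b_j$ is small, Lemma~\ref{lem:pos} applies
with this $q$. So every such survivor ends the step within $e_j+Cb_j\delta$ of
$p_i'$.

Now partition $(\alpha_{j+1},\beta]$ into cells with lengths in $[b_j,2b_j]$,
and assign the marks to cells according to $p_i'$. A cell of length $b$ receives
$u_jbL+O(1)$ marks. By \eqref{eq:quota}, w.h.p.\ more than $u_{j+1}bL+1$ of them
survive. Delete the marks outside the cells. Delete further marks so that
exactly $\lfloor u_{j+1}(y-\alpha_{j+1})L\rfloor$ remain up to the right end $y$
of each cell. In total, each cell loses at most $Cb_j\delta L$ marks. The new
nominal position of a remaining mark is therefore within $Cb_j\delta$ of $p_i'$.
This proves the claim for a suitable $C_0$.

\smallskip\noindent\emph{Step 4: conclusion.}
Let $e=e_{1/\delta}$. At time $1$, which we take to be hop $n$, at least
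$u(1)(x-2e)L-1$ marks have positions in $[0,x]$.

Let $c_j$ be the largest nominal position at time $t_j$ of a mark that is not
later than the trajectory $T_0$. By \eqref{eq:X}, $c_0\ge-\oP(1)$. Trajectories
preserve their order and marks are only shifted ahead. So a mark that is not
later than $T_0$ remains so. By Step~3,
\[
c_{j+1}\ge\min(c_j+u_j\delta,\beta)-Cb_j\delta .
\]
The left boundary plays no role here, since inductively $c_j\ge-1$ while
$\alpha_{j+1}\le-2$. As $\int_0^1u<\beta$, w.h.p.
\[
X_n/w\ge\int_0^1u(t)\,\dd t-Ce/\eta .
\]
Finally,$u(1)\to u_*$ and $\int_0^1u\to2u_*$ as $u_0\to\infty$ and
$\kappa'\downarrow\kappa$, and $e/\eta$ can be made arbitrarily small.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal N_n(J)$ count the packets at hop $n$ with positions in $J$. Then
$\E[\mathcal N_n(J)]/L=\ell\lambda_n|J|$. Proposition~\ref{prop:upper} bounds
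this mean from above, and Proposition~\ref{prop:lower} gives the matching lower
bound in probability. By stationarity and additivity, for every bounded
interval $J$,
\begin{equation}\label{eq:LLN}
\E\bigl|\mathcal N_n(J)/L-u_*|J|\bigr|\to0 .
\end{equation}
In particular $\ell\lambda_n\to u_*$.

Take the sequence of Lemma~\ref{lem:UI}, and write $n'=(1+\delta_n)n$. Fix $C_1$
and consider the event on which $|X_n|/w$, $M$, and $\Xi$ are all at most $C_1$.
By \eqref{eq:z}, the terms with $j\ge CL$ in \eqref{eq:path} are negative there,
for a suitable $C$. For $j\le CL$, \eqref{eq:LLN} and the monotonicity of counts
give $z_j\ge j\ell/u_*-\oP(w)$ uniformly. By Lemma~\ref{lem:shape} (iii), on
this event
\[
X_{n'}-X_n\le\max_j\bigl(2\sqrt{\delta_nnj}-j\ell/u_*\bigr)+\oP(w)
\le u_*\delta_nw+\oP(w).
\]

Now consider
\[
\bigl(X_{n'}-X_n-2\delta^2|X_n|-u_*\delta_nw\bigr)^+/w .
\]
It is dominated by the uniformly integrable variable of Lemma~\ref{lem:UI}. On
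$\{|X_n|>C_1w\}$ it is positive only if that variable exceeds $\delta^2C_1$.
Since $C_1$ is arbitrary and $M,\Xi$ are tight, it tends to zero in probability,
and hence in mean. Therefore
\[
\E[V_{n'}]\le(1+2\delta^2)\E[V_n]+(u_*\delta_n+o(1))\,w .
\]
The scale $w$ grows by a factor of at least $\sqrt{1+\delta_n}$ from $n$ to
$n'$. So along the sequence
\[
\limsup\frac{\E[V_n]}w\le\sup_{\delta\le s\le3\delta}
\frac{u_*s}{\sqrt{1+s}-1-2\delta^2}=2u_*+O(\delta).
\]
Use the monotonicity of $V$ and let $\delta\to0$. We get
$\limsup\E[V_n]/w\le2u_*$ over all $n$.

On the other hand, $V_n\ge0$, and $V_n/w\ge2u_*-\oP(1)$ by
Proposition~\ref{prop:lower}. Hence $V_n/w\to2u_*$ in mean. By \eqref{eq:X} the
same holds for $X_n/w$, which has the law of $(A_n-nm)/w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peak}]
By the theorem, stationarity, and monotonicity in $z$,
\[
T_z(n)-z=nm+2u_*w+\oP(w)\qquad\text{uniformly for }|z|\le Cw .
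\]
Suppose a packet leaves node $n$ at time $t$, and that it and the preceding
delivered packet were generated at times $z''$ and $z'$. Then $T_z(n)=t$ exactly
for $z\in(z',z'']$. Its delay is $t-z''$ and its peak AoI is $t-z'$. Hence both
equal $nm+2u_*w+\oP(w)$, uniformly over the packets with positions in $[0,1]$.
By \eqref{eq:LLN}, $\mathcal N_n([0,1])/L$ is uniformly integrable and its mean
has a positive limit. This transfers the statement to the Palm law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
For large $n$ both lines have a stationary regime. In both, \eqref{eq:path}
holds from hop $0$ to hop $n$, with $z_j=(j-1)\sqrt n$. Thus the mean AoI lies
between $nm$ and
\[
nm+\sqrt n+\sum_{j\ge1}\E\bigl[(\Pi_{[1,j]}(n)-nm-(j-1)\sqrt n)^+\bigr].
\]
By Lemma~\ref{lem:shape} (i), the $j$th term is at most $C\sqrt n\,e^{-cj}$ for
large $n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

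Under Assumption~\ref{as:main}, a long non-preemptive LCFS line with discarding
forgets its source. Its throughput and its excess AoI depend, to leading order,
only on the variance of the service time. They are related by
$\E[A_n]-nm\sim2\sigma^2n\lambda_n$. Because a discard requires three packets,
the line thins its traffic slightly too slowly. Compared with a source that
samples sparsely, this costs a factor of order at least $\sqrt{\log n}$ in the
excess AoI.

We have not obtained a rate of convergence, and we expect it to be slow. Three
cases remain open: heavy-tailed service times, non-identical nodes, and service
times with $H\le2h_{\min}$. In the last case a discard needs four or more
packets, and we expect a larger power of $n$ whenever $\sigma>0$.

\appendix

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

Suppose the input $(t_i)$ of a node is stationary and ergodic, and that its gaps
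exceed $2h$ with positive probability for some $h>h_{\min}$. Attach an
independent copy $H_i$ of $H$ to each arrival, to be used if that packet is
served. A served packet $j$ starts by time $t_{j+1}$. Hence on the event
\[
t_{i+1}-t_i>2h,\qquad H_i\le h,\qquad
t_{j+1}+H_j\le t_i+h\ \text{ for all }j<i,
\]
packet $i+1$ finds the node empty, whatever happened in the remote past.

This event has positive probability, because $\PP(H\le h)>0$ and
$\sum_{j<i}\PP(H>t_i-t_{j+1}\mid\text{input})<\infty$ a.s. By ergodicity it
occurs for infinitely many $i$ in both directions. The evolution of the node is
therefore a uniquely determined, translation-covariant function of the marked
input. Its output is simple, stationary, and ergodic, with positive rate. Each
output gap is at least as long as the service that ends it. By
Assumption~\ref{as:main} (ii), the hypothesis passes to the next node. It holds
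at node~1 by (iii).

Given the input, whether and when packet $j$ is served is determined by
$(H_i)_{i<j}$. This proves (i). The mean number of service starts in a unit
interval is bounded by the renewal function of $H$, which gives the first claim
in (ii). The probability of waiting longer than $x$ is then at most
$C\sum_{r\ge0}\PP(H>x+r)\le Ce^{-cx}$. \qed

\section{Proofs of Lemmas~\ref{lem:shape} and \ref{lem:relax}}\label{app:lpp}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
(i) Cut each row into at most $j$ cells of length at most $q=\lceil K/j\rceil$.
A path meets at most $2j$ cells, and there are at most $4^j$ possible sets of
cells. For a cell, let $U$ be the largest absolute value of a sum of consecutive
terms $\xi-m$ in it. These variables are independent, and Doob's inequality
gives $\E[e^{cU/\sqrt q}]\le C$. A path has $K+j-1$ sites. Hence
\[
\PP\bigl(\Pi_{[1,j]}(K)-(K+j)m>sj\sqrt q\bigr)\le4^jC^{2j}e^{-csj}.
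\]
The claim follows because $j\sqrt q\le\sqrt{Kj}+j$.

(ii) W.h.p.\ every $B_i$ oscillates by $o(N)$ on $[0,CN]$. A path can be
extended along its first and last rows, so it suffices to treat integer $s$ and
$t$. Fix $\eta>0$. By Gaussian concentration, $\Gamma_S(s,t)$ exceeds its mean
by $\eta N$ with probability at most $e^{-cN}$. There are polynomially many
choices of $s$, $t$, and an interval $S$. With (F2), this proves the upper
bound.

If $|S|\le\eta^2N$ or $t-s\le\eta^2N$, a path that spends all its time on one
row gives the lower bound up to $C\eta N$. Otherwise, by (F2), the lower bound
fails by $C\eta N$ with probability at most $Ce^{-cN^2}$. This allows a union
bound over all $2^{O(N)}$ sets.

(iii) This follows from (ii) with $N=L$ and from (F1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Put $t=\tau N$. Let $y$ and $\tilde y$ be the two lines, in either order.
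Suppose a maximizing path for $\tilde y_i(t)$ starts on a row no higher than a
maximizing path for $y_{i-1}(t)$. The two paths then meet, on a row other than
$0$. Exchanging their later parts gives
$y_i+\tilde y_{i-1}\ge y_{i-1}+\tilde y_i$. So the $i$th gap of $y$ is at least
that of $\tilde y$.

For a starting row $j\ge1$ put $z=\sqrt{(i-j)/t}$. By Lemma~\ref{lem:shape}
(ii), the best path from that row to row $i$ or $i-1$ in the Brownian line has
value
\begin{equation}\label{eq:value}
i/u+ut-t(z-u)^2/u,
\end{equation}
up to an error $eN+\oP(N)$. In the equilibrium line the same formula holds with
$v$ in place of $u$ and error $\oP(N)$. By (F3), the optimal value there is
$i/v+vt+\oP(N)$, uniformly in $i$. Let $\bar z=(u+v)/2$. The bound on $e$ gives
$t(\bar z-u)^2/u>2eN$, with a margin of order $N$.

(i) If a row with $z\ge\bar z$ exists in the Brownian line, then so does a row
with $z=u+o(1)$, and the latter is better. So the optimal start lies above
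$\max(0,i-\bar z^2t)$. In the equilibrium line, the rows $j\ge1$ with
$z\le\bar z$ fall short of the optimal value. So the optimal start is at most
$\max(0,i-\bar z^2t)$. The exchange argument gives the claim at time $t$, and
(F4) extends it to later times.

(ii) Since $u^2\tau<1$, a row with $z=u+o(1)$ exists. The optimal start in the
Brownian line thus has $z>\bar z$. In the equilibrium line, the rows $j\ge1$
with $z\ge\bar z$ are not optimal. Row $0$ gives the value
\[
\max_{0\le s\le t}\bigl(vs+2\sqrt{i(t-s)}\bigr)+\oP(N)=2\sqrt{it}+\oP(N).
\]
This is \eqref{eq:value} with $v$ in place of $u$ and $j=0$, so row $0$ is not
optimal either. The exchange argument completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Write $r=|y|$. Let
\[
\chi(y)=-R(y)^{-1/2}+\epsilon_0(2y_1+y_2)^{-1/2},
\]
which is homogeneous of degree $-1/2$. By \eqref{eq:f},
$\mathcal A(-R^{-1/2})=-R^{-1/2}/(4Q)$. For small $\epsilon_0>0$ we therefore
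have $\chi\le0$, $\mathcal A\chi\le-cr^{-5/2}$, and
\[
\mathbf v_p\cdot\nabla\chi\le-cr^{-3/2}\quad\text{on }\{y_p=0\},\qquad p=1,2 .
\]
Since $\partial_1f\ge1/r$, the function $f+\chi$ increases in $y_1$ for large
$r$. Put $F=\max(f+\chi,F_0)$, with a constant $F_0\ge0$ so large that $F$ is
non-decreasing in $y_1$ everywhere. Then $F=\log(1+r)+O(1)$.

Let $\Delta=F(\mathcal S(y))-F(y)$, and let $r$ be large. The complement of
$\mathcal E=\{\max(H_0,H_1,H_2)\le r^{1/4}\}$ contributes $O(r^{-3})$ to all
expectations below. On $\mathcal E$, expand $F$ to second order using
\eqref{eq:step}. The terms containing $\omega_1$ or $\omega_2$ have the form
\[
\omega_p\bigl(\mathbf v_p\cdot\nabla F(y)+O(r^{-7/4})\bigr).
\]
If $\omega_p>0$, then $y_p\le2r^{1/4}$. In that case
$\mathbf v_p\cdot\nabla f=y_p/Q=O(r^{-7/4})$ and
$\mathbf v_p\cdot\nabla\chi\le-cr^{-3/2}$. So these terms are non-positive. The
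other terms and the remainder have mean $\mathcal A\chi+O(r^{-3})$. Hence
$\E[\Delta]\le0$ for large $r$.

The same expansion gives
$\Delta=\nabla f\cdot(H_1-H_0,H_2-H_1)+O(r^{-5/4})$ on $\mathcal E$. By
\eqref{eq:f}, $\E[\Delta^2\one_{\mathcal E}]=(2+o(1))/Q$ as $r\to\infty$.

Put $s=F(y)-\log\rho$. Since $\psi'(s)\E[\Delta]\ge0$,
\[
\E[\varphi_\rho(\mathcal S(y))]-\varphi_\rho(y)\ge
\E[\psi(s+\Delta)-\psi(s)-\psi'(s)\Delta],
\]
and the integrand is non-negative by convexity. Suppose $\hat g_\rho(y)>0$. Then
$R(y)\le(1-\eta')\rho$, so for large $r$ both $s$ and $s+\Delta$ are negative on
$\mathcal E$. The right side is then at least
\[
(1-o(1))\,\frac{e^s}{2}\,\E[\Delta^2\one_{\mathcal E}]
=(1-o(1))\frac{R(y)}{\rho\,Q(y)}\ge\hat g_\rho(y)
\]
for $r\ge r_0$, where $r_0$ does not depend on $\rho$. For $r<r_0$, both
$\E|\Delta|$ and $\hat g_\rho(y)$ are bounded, and $\psi$ is 1-Lipschitz. \qed

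\end{document}
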